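\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=3pt,parsep=0pt,topsep=2pt,partopsep=0pt}

\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Deterministic Scoring Rules When Risk Aversion Is Unknown}
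\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scoring rule can be adjusted to an agent's risk aversion when that risk aversion is known. We study what deterministic payments can achieve on \(m\) states when it is not. On beliefs with full support, we characterise the rules that are proper for two utility functions, one strictly more risk averse than the other. Such a rule has at most \(m!\) distinct payment vectors, and this bound is attained. If a rule is proper on these beliefs for three coefficients of constant absolute risk aversion, then truthful reporting first-order stochastically dominates every other report, so the rule is proper for every risk attitude. Two coefficients do not suffice. Asking the agent for their risk attitude does not restore elicitation: with two ordered utilities, no deterministic mechanism identifies a nonconstant continuous statistic on the simplex. We then study information acquisition with payments in \([0,1]\). Among rules proper for three or more coefficients, an all-or-nothing bet on an event is optimal, and for generic priors it gives no incentive to acquire a weak signal. In contrast, one menu of bets, depending only on the prior and on \(\bar\theta\), gives every agent with coefficient in \([0,\bar\theta]\) at least a fraction \(e^{-\bar\theta}/12\) of the best incentive for a known coefficient. This fraction is optimal up to an absolute constant.
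\end{abstract}

\section{Introduction}
An investor who pays an analyst for a probability forecast usually knows little about the analyst's attitude to risk. She can announce a \emph{scoring rule}, which fixes a payment for each forecast and each outcome. The rule is \emph{proper} if the analyst can do no better than report their belief. For a risk-neutral analyst, proper rules are as plentiful as convex functions \citep{Savage1971,GneitingRaftery2007}. A risk-averse analyst facing one of these rules will generally hedge \citep{WinklerMurphy1970}, by an amount that depends on a utility function the investor cannot observe.

The literature has responded in three ways. The first assumes that the utility function is known and adjusts the payments to it. The closest paper to ours, \citet{LiuSaona2026}, does this for an agent with constant absolute risk aversion (CARA) and a known coefficient \(\theta\). Building on \citet{LiHartlineShanWu2022}, they find the bounded rules that give the strongest incentive to acquire information. For two states, they also identify the rules that are proper for all \(\theta>0\) at once: away from the endpoints, these rules depend at most on which state is reported to be more likely. Their proof sends \(\theta\) to infinity. It therefore does not cover a principal who can bound the agent's risk aversion, and they do not extend this result beyond two states.

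The second response pays the agent in lottery tickets for a fixed prize \citep{Smith1961,Karni2009,HossainOkui2013}. This makes truthful reporting stochastically dominant, a property that \citet{ZhangEtAl2025} also study in peer prediction. It requires a randomising device that the agent trusts, and an agent who compounds its odds with their own belief. A related approach elicits the risk parameter along with the belief, as in the two-step procedure of \citet{ChambersHealyLambert2019}.

The third response establishes limits on deterministic payments. \citet{Lambert2011} shows that, over broad classes of preferences, payments contingent on one event generally reveal only whether that event is more likely than not. \citet{SchlagVanDerWeele2013} show that probabilities and means cannot be elicited deterministically without assumptions on risk preferences. These results concern a single event or particular statistics. With many states, some information can plainly be elicited under every risk attitude, such as the ranking of the states by likelihood.

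We keep the finite-state model of \citet{LiuSaona2026}, with deterministic payments, and make the agent's risk aversion private. This leads to two questions.
\begin{enumerate}
\item Which rules remain proper, and how does the answer depend on how much the principal knows about the agent's risk attitude?
\item How much of the incentive to acquire information can the principal preserve?
\end{enumerate}

Our answer to the first question is related to work on the comparative statics of risk aversion. \citet{BattigalliEtAl2016} and \citet{Weinstein2016} show that an action that is optimal at some belief remains optimal at some belief when the agent becomes more risk averse. We start from an explicit form of their observation (Lemma~\ref{lem:tilt}) and use properness to iterate it. \citet{PeaseWhitmeyer2026} characterise when every increase in risk aversion enlarges the set of beliefs at which one action beats another. Their condition, imposed in both directions on a pair of actions, is the exchange condition that appears below. We obtain it from only three utility functions, for menus that are not assumed to be finite.

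\paragraph{Main results.}
Let there be \(m\) states, and first consider beliefs and reports with full support. We characterise the rules that are proper for any given set of utility functions, provided that one member of the set is strictly more risk averse than another (Theorem~\ref{thm:two}). No continuity or boundedness of the rule is assumed. Such a rule offers at most one payment vector for each ordering of the states, and hence at most \(m!\) in all.

Our central result is that three risk attitudes already impose every restriction that risk attitudes can impose (Theorem~\ref{thm:three}). If a rule is proper for three CARA coefficients, however close, then truthful reporting first-order stochastically dominates every other report. The rules with this property are the finite menus in which neighbouring payment vectors differ by exchanging two payment levels. Thus one coefficient admits strictly proper rules, two admit only finite menus, and three admit only the rules that are proper for everyone. Reports without full support add freedom only in the states that they declare impossible (Proposition~\ref{prop:boundary}). For bounded rules, three coefficients imply dominance even when properness is required only on an arbitrarily small open convex set of beliefs (Theorem~\ref{thm:local}).

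A more general mechanism could let agents with the same belief and different risk attitudes choose different payments. We show that, with two ordered utility functions, no such deterministic mechanism identifies a nonconstant statistic that is continuous on the simplex (Theorem~\ref{thm:statistic}).

We then turn to information acquisition, with payments in \([0,1]\). Among rules that are proper for at least three coefficients, it is optimal to let the agent stake the whole prize on an event whose prior probability is below a bound (Theorem~\ref{thm:event}). The fractional knapsack of the known-coefficient problem becomes an integral knapsack. For generic priors, sufficiently weak signals then earn nothing (Corollary~\ref{cor:weak}). The principal does much better by giving up properness. A betting mechanism with a separate prior bound for each coefficient secures, for all \(\theta\in[0,\bar\theta]\) and all signals at once, a fraction \(e^{-\bar\theta}/12\) of the incentive available when \(\theta\) is known. No fraction above \(e/(e^{\bar\theta}-1)\) can be guaranteed, even if \(\theta\) is known to lie in an arbitrarily short interval ending at \(\bar\theta\) (Theorem~\ref{thm:screen}).

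Section~\ref{sec:prelim} describes the model and gives examples. Section~\ref{sec:proper} treats properness, Section~\ref{sec:optimal} treats optimal design, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Environment and Timing}
The state lies in \(\mathcal X=\{1,\ldots,m\}\), where \(m\geq2\). Let \(\Delta\) be the set of beliefs on \(\mathcal X\), and let \(\Delta^\circ\) be the set of beliefs with full support. A \emph{bet} is a vector \(a\in\mathbb R^m\) of state-contingent payments, and a \emph{menu} is a nonempty set of bets. A \emph{scoring rule} on \(\mathcal D\subseteq\Delta\) assigns a bet \(s(r)\) to each report \(r\in\mathcal D\). Its menu is \(s(\mathcal D)\).

The principal announces a rule or a menu. The agent, who shares the prior \(p\in\Delta^\circ\), may pay a privately known cost to observe a signal. The signal induces a posterior \(Q\) with a known distribution \(F\), and \(\mathbb E[Q]=p\). The agent then chooses a report or a bet and is paid when the state is revealed. The principal does not randomise.

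Functions of a real variable act on vectors coordinatewise, and \(qx\) denotes the coordinatewise product of two vectors. We write \(q(E)=\sum_{i\in E}q_i\), and \(q(a>t)\) for the probability of the event \(\{i:a_i>t\}\). Rescaling a belief does not change the agent's choice. We therefore identify each vector in \(\Omega=(0,\infty)^m\) with the belief proportional to it, and regard a rule on \(\Delta^\circ\) as a function on \(\Omega\).

\subsection{Preferences and Properness}
A \emph{utility function} is a continuous, strictly increasing function \(u:\mathbb R\to\mathbb R\). A bet is \emph{\(u\)-optimal} at \(q\) in a menu if it maximises \(q\cdot u(a)\) over that menu. We call \(v\) \emph{strictly more risk averse} than \(u\) if \(v=\phi\circ u\) with \(\phi\) strictly concave. The CARA utilities are
\[
u_\theta(z)=\frac{1-e^{-\theta z}}{\theta}\quad(\theta\neq0),
\qquad
u_0(z)=z.
\]
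If \(\theta'>\theta\), then \(u_{\theta'}\) is strictly more risk averse than \(u_\theta\). In Section~\ref{sec:proper}, \(\theta\) may be any real number.

\begin{definition}[Properness]
A rule \(s\) on \(\mathcal D\) is \emph{proper for \(u\)} if
\[
q\cdot u(s(q))\geq q\cdot u(s(r))
\qquad\text{for all }q,r\in\mathcal D.
\]
It is \emph{\(\theta\)-proper} if it is proper for \(u_\theta\). It is \emph{dominance-proper} if
\[
q(s(q)>t)\geq q(s(r)>t)
\qquad\text{for all }q,r\in\mathcal D\text{ and }t\in\mathbb R.
\]
\end{definition}

Under a dominance-proper rule, truthful reporting is optimal for every agent whose preferences respect first-order stochastic dominance, whether or not they maximise expected utility. Conversely, a rule that is proper for every utility function is dominance-proper, because the smooth utility functions
\begin{equation}
f_{n,t}(z)=\bigl(1+e^{\sqrt n-n(z-t)}\bigr)^{-1}
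\label{eq:steps}
\end{equation}
converge pointwise to the indicator of \((t,\infty)\) as \(n\to\infty\).

\subsection{Information Acquisition Incentives}
For \(\theta>0\), the certainty equivalent of a bet \(a\) under belief \(q\) is
\[
\CE_\theta(q,a)=-\frac1\theta\log\bigl(q\cdot e^{-\theta a}\bigr),
\]
and \(\CE_0(q,a)=q\cdot a\). For a compact menu \(M\subseteq[0,1]^m\) and \(\theta>0\), let \(G(q)=\min_{a\in M}q\cdot e^{-\theta a}\). The largest cost that the agent will pay for the signal is
\begin{equation}
\mathcal I_\theta(M)=-\frac1\theta\log\frac{\mathbb E[G(Q)]}{G(p)},
\qquad
\mathcal I_0(M)=\mathbb E\Bigl[\max_{a\in M}Q\cdot a\Bigr]-\max_{a\in M}p\cdot a .
\label{eq:incentive}
\end{equation}
For a rule \(s:\Delta\to[0,1]^m\), we write \(\mathcal I_\theta(s)\) for the incentive given by the closure of its menu. Our benchmark is \(\mathcal I_\theta^*=\sup_M\mathcal I_\theta(M)\). This is the value of the design problem of \citet{LiuSaona2026}, in which the principal knows both \(\theta\) and \(F\).

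\subsection{Three Examples}
\label{sec:examples}
A \emph{ranking rule} fixes prizes \(y_1\geq\cdots\geq y_m\) and pays \(y_j\) if the realised state has the \(j\)-th largest reported probability, with ties broken in any way. For each \(j\), a truthful report puts the \(j\) best prizes on \(j\) most likely states. The rule is therefore dominance-proper. With distinct prizes, its menu has \(m!\) bets.

An \emph{event rule} fixes a nonempty family of events. It selects a member with the largest reported probability, and pays \(1\) if that event occurs and \(0\) otherwise. It is also dominance-proper.

Finally, let \(m=2\) and consider the bets \(a=(\log5,\log\frac54)\) and \(b=(0,\log\frac52)\). An agent with coefficient \(\theta>0\) weakly prefers \(a\) exactly when
\[
q_1(5^\theta-1)\geq q_2(4^\theta-2^\theta).
\]
For both \(\theta=1\) and \(\theta=2\), this says \(q_1\geq\frac13\). For \(\theta=3\), it says \(q_1\geq\frac{14}{45}\). The rule that pays \(a\) when \(r_1\geq\frac13\) and \(b\) otherwise is thus proper for two coefficients, but it is not dominance-proper.

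\section{Proper Scoring Rules with Unknown Risk Aversion}
\label{sec:proper}
\subsection{Rules That Are Proper for Two Risk Attitudes}
A more risk-averse agent will take the same bet as a less risk-averse one if they put suitably more weight on the states in which the bet pays well. The following lemma makes this observation of \citet{BattigalliEtAl2016} and \citet{Weinstein2016} explicit.

\begin{lemma}[Tilting]
\label{lem:tilt}
Let \(v=\phi\circ u\) be strictly more risk averse than \(u\), and set \(w(z)=1/\phi'_+(u(z))\). Then \(w\) is positive and strictly increasing. If \(a\) is \(u\)-optimal in a menu at \(q\in\Delta\), then \(a\) is \(v\)-optimal at the belief proportional to \(qw(a)\), and every \(v\)-optimal bet at that belief agrees with \(a\) on the support of \(q\).
\end{lemma}

\begin{proof}
The function \(\phi\) is strictly increasing and strictly concave on the open interval \(u(\mathbb R)\). Its right derivative \(\phi'_+\) is therefore positive, finite and strictly decreasing. Strict concavity also gives \(w(z)[v(z')-v(z)]\leq u(z')-u(z)\), with equality only if \(z'=z\). Hence, for every bet \(b\) in the menu,
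\[
\sum_iq_iw(a_i)[v(b_i)-v(a_i)]
\leq\sum_iq_i[u(b_i)-u(a_i)]\leq0 .
\]
The first inequality is strict unless \(b_i=a_i\) whenever \(q_i>0\).
\end{proof}

We need some terminology for a finite menu \(M\). The \emph{cell} of \(a\in M\) is the convex cone
\[
C_u(a)=\{q\in\Omega: a\text{ is \(u\)-optimal at }q\}.
\]
Its interior is the set on which \(a\) is the only \(u\)-optimal bet, since a nonzero linear function that is nonnegative on an open set is positive there. The menu is \emph{\(u\)-essential} if every cell has nonempty interior. The intersection of two different cells lies in a hyperplane through the origin. The two bets are \emph{\(u\)-adjacent} if the intersection spans that hyperplane. Finally, two bets are \emph{comonotone} if both are nonincreasing along some common ordering of the states.

The next lemma is a standard fact about polyhedra.

\begin{lemma}[Chains of adjacent bets]
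\label{lem:chain}
Let \(M\) be finite and \(u\)-essential, let \(a,b\in M\) be distinct, and let \(q\) lie in the interior of \(C_u(a)\). There are bets \(a=a^0,a^1,\ldots,a^k=b\) in \(M\), with consecutive bets \(u\)-adjacent, along which \(q\cdot u(a^j)\) strictly decreases.
\end{lemma}

\begin{proof}
For each pair of distinct, nonadjacent bets, \(q\) and the intersection of their cells span a proper subspace of \(\mathbb R^m\). Choose \(q'\) in the interior of \(C_u(b)\) and outside these finitely many subspaces. Put \(q^t=(1-t)q+tq'\). For \(t\in(0,1]\), any two distinct bets that are optimal at \(q^t\) are then adjacent.

The function \(t\mapsto\max_{c\in M}q^t\cdot u(c)\) is convex and piecewise affine on \([0,1]\). Choose a bet that attains it on each maximal affine piece, and list these bets from left to right. The list starts with \(a\) and ends with \(b\). Consecutive bets are both optimal at some \(t\in(0,1)\), so they are adjacent. The later one has the larger slope in \(t\), and hence the smaller value at \(t=0\).
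\end{proof}

\begin{theorem}[Properness for two ordered risk attitudes]
\label{thm:two}
Let \(\mathcal U\) be a set of utility functions that contains \(u\) and some \(v\) strictly more risk averse than \(u\). A rule \(s\) on \(\Delta^\circ\), with menu \(M\), is proper for every member of \(\mathcal U\) if and only if the following conditions hold.
\begin{enumerate}
\item The menu \(M\) is finite and \(u\)-essential, and \(q\in C_u(s(q))\) for every \(q\).
\item For all \(u\)-adjacent \(a,b\in M\) and all \(f\in\mathcal U\), the vector \(f(a)-f(b)\) is a positive multiple of \(u(a)-u(b)\).
\end{enumerate}
In that case, no two distinct bets in \(M\) are comonotone. In particular, \(|M|\leq m!\), and this bound is attained.
\end{theorem}

\begin{proof}
\noindent\emph{Only if.}
Let \(a=s(q)\). By properness for \(u\) and Lemma~\ref{lem:tilt}, \(a\) is the only \(v\)-optimal bet at \(qw(a)\). Properness for \(v\) then forces \(s(qw(a))=a\). The same argument now applies at the new belief, so
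\[
s\bigl(qw(a)^n\bigr)=a\qquad\text{for all }n\geq0 .
\]
Properness for \(u\) at these beliefs gives
\begin{equation}
\sum_iq_iw(a_i)^n[u(a_i)-u(b_i)]\geq0
\qquad\text{for all }b\in M\text{ and }n\geq0 .
\label{eq:iterate}
\end{equation}

Each bet partitions \(\mathcal X\) into its level sets, which we order from the highest payment to the lowest. Suppose that distinct bets \(a,b\in M\) induce the same ordered partition, and let \(B\) be the first block on which they differ. Since \(w\) is strictly increasing, the terms with \(i\in B\) dominate \eqref{eq:iterate} as \(n\to\infty\). Hence \(a>b\) on \(B\). Reversing the roles of the two bets gives \(b>a\) on \(B\), a contradiction. There are finitely many ordered partitions, so \(M\) is finite.

Each \(a\in M\) is the only \(v\)-optimal bet at some point of \(\Omega\). As \(M\) is finite, this remains true near that point, so \(s^{-1}(a)\) has nonempty interior. For every \(f\in\mathcal U\), properness gives
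\[
\operatorname{int}C_f(a)\subseteq s^{-1}(a)\subseteq C_f(a).
\]
Thus \(C_f(a)\) is a convex set with nonempty interior, and it is the closure of \(s^{-1}(a)\) in \(\Omega\). This proves the first condition and shows that the cells do not depend on \(f\). If \(a\) and \(b\) are \(u\)-adjacent, then \(f(a)-f(b)\) and \(u(a)-u(b)\) are orthogonal to the same hyperplane. Their coordinates have the same signs, so the second condition holds.

\medskip
\noindent\emph{If.}
Fix \(f\in\mathcal U\), distinct bets \(a,b\in M\), and \(q\) in the interior of \(C_u(a)\). By the second condition, \(q\cdot f(a^j)\) decreases along the chain of Lemma~\ref{lem:chain}. Hence \(q\cdot f(a)\geq q\cdot f(b)\). This inequality extends to all of \(C_u(a)\) by continuity, so \(s\) is proper for \(f\).

\medskip
\noindent\emph{The bound.}
Label the states in any order, and let \(a\in M\) satisfy \(a_1\geq\cdots\geq a_m\). It suffices to show that \(a\) is the lexicographically largest bet in \(M\).

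Let \(b\) be \(u\)-adjacent to \(a\), and write \(v(a)-v(b)=\lambda[u(a)-u(b)]\). The strictly concave function \(y\mapsto\phi(y)-\lambda y\) takes the same value at \(u(a_i)\) and \(u(b_i)\) for each \(i\). It therefore has a unique maximiser \(u(c)\), and \(c\) lies strictly between \(a_i\) and \(b_i\) whenever these differ. The two bets tie at a belief with full support, so \(a_j>c>b_j\) for some \(j\). If \(i\) is the first state in which the bets differ, then \(i\leq j\), so \(a_i\geq a_j>c\), and hence \(a_i>b_i\). Thus \(a\) is lexicographically larger than every adjacent bet.

For small \(\varepsilon>0\), expected \(u\)-utility at \((\varepsilon,\varepsilon^2,\ldots,\varepsilon^m)\) ranks the bets in \(M\) strictly and in lexicographic order. If \(a\) were not the largest, Lemma~\ref{lem:chain} would give a chain from the largest bet to \(a\). Its penultimate bet would be adjacent to \(a\) and lexicographically larger, a contradiction. Hence each ordering of the states sorts at most one bet in \(M\). A ranking rule with distinct prizes attains the bound.
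\end{proof}

\begin{remark}
Suppose that the menu in Theorem~\ref{thm:two} is invariant under permutations of the states. The nonincreasing rearrangements of its bets belong to it and are comonotone, so they coincide. The rule is therefore a ranking rule.

Some assumption on the two utilities is needed. With two states, take a quadratic rule with payments in \([0,1]\) and add \(2\) to the payment in the second state. The resulting rule is strictly proper for every utility function with slope \(1\) on \([0,1]\cup[2,3]\).
\end{remark}

\subsection{Rules That Are Proper for Three Degrees of Risk Aversion}
\subsubsection{Characterisation}
We say that two distinct bets \(a\) and \(b\) \emph{differ by an exchange} if there are payments \(\ell<h\) such that \(\{a_i,b_i\}=\{\ell,h\}\) whenever \(a_i\neq b_i\). In that case, for any utility functions \(f\) and \(u\),
\begin{equation}
f(a)-f(b)=\frac{f(h)-f(\ell)}{u(h)-u(\ell)}\,[u(a)-u(b)].
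\label{eq:exchange}
\end{equation}
Three CARA utilities are enough to force this form.

\begin{lemma}[Parallel utility differences]
\label{lem:chords}
Let \(a\neq b\). If the vectors \(u_\theta(a)-u_\theta(b)\) are parallel for three distinct values of \(\theta\), then \(a\) and \(b\) differ by an exchange.
\end{lemma}

\begin{proof}
Let \(S\) be the four-dimensional space spanned by the three utilities and the constants. The derivative of a nonconstant member of \(S\) is a nontrivial combination of three distinct exponentials, which has at most two zeros. By Rolle's theorem, a nonzero member of \(S\) has at most three zeros. Hence \(S\) interpolates arbitrary values at any four points.

Take states \(i\) and \(j\) in which the bets differ. By hypothesis, there is a number \(\lambda\) such that
\[
f(a_i)-f(b_i)=\lambda[f(a_j)-f(b_j)]\qquad\text{for all }f\in S .
\]
If a point of \(\{a_i,b_i\}\) lay outside \(\{a_j,b_j\}\), we could choose \(f\in S\) equal to \(1\) there and to \(0\) at the other points of these two sets. This would contradict the identity. Hence \(\{a_i,b_i\}=\{a_j,b_j\}\).
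\end{proof}

\begin{theorem}[Properness for three degrees of risk aversion]
\label{thm:three}
For a rule \(s\) on \(\Delta^\circ\), the following statements are equivalent.
\begin{enumerate}
\item The rule is \(\theta\)-proper for three distinct values of \(\theta\).
\item The rule is dominance-proper.
\item The menu of the rule is finite and \(u_0\)-essential, \(s(q)\) maximises the expected payment at each \(q\), and any two \(u_0\)-adjacent bets differ by an exchange.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the first statement holds, and let \(u\) be the utility with the smallest of the three coefficients. By Theorem~\ref{thm:two} and Lemma~\ref{lem:chords}, the menu is finite and \(u\)-essential, and \(u\)-adjacent bets differ by an exchange. By \eqref{eq:exchange}, the conditions of Theorem~\ref{thm:two} then hold when \(\mathcal U\) is the set of all utility functions. Hence \(s\) is dominance-proper.

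A dominance-proper rule is \(\theta\)-proper for \(\theta=0,1,2\). The preceding argument with \(u=u_0\) then gives the third statement. Finally, the third statement implies properness for every utility function, again by \eqref{eq:exchange} and Theorem~\ref{thm:two}.
\end{proof}

\begin{remark}
The last example in Section~\ref{sec:examples} shows that three coefficients cannot be replaced by two. For \(m=2\), the menu is a single bet or has the form \(\{(h,\ell),(\ell,h)\}\). This is the description of interior reports in \citet[Theorem~3.3]{LiuSaona2026}, now obtained from any three coefficients.

A utility with constant relative risk aversion \(\gamma\) is \(u_{\gamma-1}\) applied to the logarithm of the payment. For rules with positive payments, properness for three coefficients of relative risk aversion therefore also implies dominance.
\end{remark}

\subsubsection{Reports without Full Support}
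A report on the boundary of the simplex leaves some freedom in the payments for the states that it rules out. This is the only additional freedom.

\begin{proposition}[Boundary reports]
\label{prop:boundary}
Let \(s\) be a rule on \(\Delta\) that is \(\theta\)-proper for three distinct values of \(\theta\). There is a dominance-proper rule \(\hat s\) on \(\Delta\), with menu \(s(\Delta^\circ)\), such that \(\hat s(q)\) and \(s(q)\) agree on the support of \(q\) for every \(q\in\Delta\).
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:three}, \(M=s(\Delta^\circ)\) is finite. Each \(q\in\Delta\) is therefore the limit of a sequence in \(\Delta^\circ\) on which \(s\) takes a constant value \(b(q)\in M\). Passing to the limit shows that \(b(q)\) stochastically dominates every bet in \(M\) under \(q\). It also shows that \(b(q)\) is optimal at \(q\) in the full menu \(s(\Delta)\) for each of the three utilities.

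Let \(u\) and \(v\) be two of these utilities, with \(v\) the more risk averse. Let \(q'\) be the belief proportional to \(qw(s(q))\), and define \(\hat s(q)=b(q')\). By Lemma~\ref{lem:tilt}, this bet agrees with \(s(q)\) on the support of \(q\). It is therefore \(u\)-optimal at \(q\). The bet \(b(q)\) dominates it under \(q\) and has the same expected \(u\)-utility, so the two bets have the same distribution under \(q\). Hence \(\hat s(q)\) dominates every bet in \(M\) under \(q\).
\end{proof}

\subsubsection{Restricted Sets of Beliefs}
The proof of Theorem~\ref{thm:two} uses beliefs close to the boundary of the simplex. A principal who can rule out such beliefs might hope for a richer class of rules. The next theorem shows, by a different argument, that three coefficients still force dominance.

\begin{theorem}[Local version]
\label{thm:local}
Let \(\mathcal D\subseteq\Delta^\circ\) be nonempty, convex and relatively open in \(\Delta^\circ\). A bounded rule on \(\mathcal D\) that is \(\theta\)-proper for three distinct values of \(\theta\) is dominance-proper, and its menu has at most \(m!\) bets.
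\end{theorem}

We use two standard facts about a bounded measurable vector field \(Z\) on an open convex subset of \(\mathbb R^m\). First, \(Z\) is almost everywhere the gradient of a convex function if and only if its distributional derivative \(DZ\) is a symmetric positive semidefinite matrix of Radon measures \citep[see][]{Dudley1977}.

Second, suppose that \(DZ\) is a matrix of Radon measures. Then \(Z\) has a jump set \(J\), with unit normal \(n\) and distinct one-sided traces \(Z^\pm\). The remaining part \(\widetilde DZ\) of the derivative is concentrated outside \(J\), on points at which \(Z\) has an approximate limit \(\widetilde Z\). For any Lipschitz, continuously differentiable \(g:\mathbb R\to\mathbb R\), the chain rule of \citet[Theorem~3.96]{AmbrosioFuscoPallara2000} states that
\begin{equation}
D(g(Z))=\diag\bigl(g'(\widetilde Z)\bigr)\,\widetilde DZ
+\bigl[g(Z^+)-g(Z^-)\bigr]\,n^{\mathsf T}\,\mathcal H^{m-1}|_J ,
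\label{eq:chainrule}
\end{equation}
where \(\mathcal H^{m-1}|_J\) is Hausdorff measure on \(J\).

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Regard \(s\) as a function on the open convex cone \(\Omega_{\mathcal D}\) generated by \(\mathcal D\). Let \(f_1,f_2,f_3\) be the three utilities, in increasing order of risk aversion. For each \(j\), the vector \(f_j(s(q))\) is a subgradient at \(q\) of the convex function \(q\mapsto\max_r q\cdot f_j(s(r))\). Hence \(D(f_j(s))\) is symmetric and positive semidefinite. Put \(Z=f_1(s)\) and \(\phi_j=f_j\circ f_1^{-1}\). Since \(s\) is bounded, \eqref{eq:chainrule} applies to \(g=f\circ f_1^{-1}\) for every smooth \(f\), after modifying \(g\) outside a compact interval. The two terms in \eqref{eq:chainrule} are concentrated on disjoint sets. For \(g=\phi_1,\phi_2,\phi_3\), each term is therefore separately symmetric and positive semidefinite.

\medskip
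\noindent\emph{Step 1: every smooth utility has a convex potential.}
Let \(f\) be a smooth utility function and let \(g=f\circ f_1^{-1}\). Write \(\widetilde DZ=N\,|\widetilde DZ|\). At \(|\widetilde DZ|\)-almost every point, \(N\) is symmetric and positive semidefinite, and symmetry for \(\phi_2\) gives
\[
\bigl[\phi_2'(\widetilde Z_i)-\phi_2'(\widetilde Z_k)\bigr]N_{ik}=0
\qquad\text{for all }i,k .
\]
Since \(\phi_2'\) is injective, \(N_{ik}=0\) unless \(\widetilde Z_i=\widetilde Z_k\). Hence \(N\) commutes with the nonnegative diagonal matrix \(\diag(g'(\widetilde Z))\), and their product is symmetric and positive semidefinite.

At almost every point of \(J\), symmetry makes each vector \(\phi_j(Z^+)-\phi_j(Z^-)\) parallel to \(n\). By Lemma~\ref{lem:chords}, the bets \(f_1^{-1}(Z^\pm)\) differ by an exchange. By \eqref{eq:exchange}, \(g(Z^+)-g(Z^-)\) is a positive multiple of \(Z^+-Z^-\). Thus the second term in \eqref{eq:chainrule} is also symmetric and positive semidefinite. It follows that \(f(s)=\nabla K\) almost everywhere, for a convex function \(K\).

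\medskip
\noindent\emph{Step 2: dominance holds almost everywhere.}
For \(t>0\), the locally Lipschitz function \(q\mapsto K(tq)-tK(q)\) has zero gradient almost everywhere, because \(s(tq)=s(q)\). It is therefore constant, so \(K(tq)-K(tr)=t[K(q)-K(r)]\). Let \(q\) and \(r\) be points at which \(K\) is differentiable with gradient \(f(s)\). Differentiating at \(t=1\) and using convexity gives
\[
q\cdot f(s(q))-r\cdot f(s(r))=K(q)-K(r)\geq(q-r)\cdot f(s(r)),
\]
that is, \(q\cdot f(s(q))\geq q\cdot f(s(r))\). Apply this to the countably many functions \eqref{eq:steps} with rational thresholds. We obtain a set \(\Omega_0\) of full measure in \(\Omega_{\mathcal D}\) such that
\begin{equation}
q(s(q)>t)\geq q(s(r)>t)\qquad\text{for all }q,r\in\Omega_0,
\label{eq:ae}
\end{equation}
first for rational \(t\), and then for every \(t\) by right continuity.

If \(q,r\in\Omega_0\) have comonotone bets, the events \(\{s(q)>t\}\) and \(\{s(r)>t\}\) are nested. Applying \eqref{eq:ae} in both directions shows that they are equal for every \(t\), so \(s(q)=s(r)\). Hence \(M=s(\Omega_0)\) has at most \(m!\) elements. After removing a null set from \(\Omega_0\), we may assume that each is taken on a set of positive measure.

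\medskip
\noindent\emph{Step 3: the remaining beliefs.}
Fix \(q\in\Omega_{\mathcal D}\) and let \(a=s(q)\). For \(\varepsilon>0\), the rule is proper for \(v=f_1+\varepsilon f_2\), which is strictly more risk averse than \(f_1\). The weights in Lemma~\ref{lem:tilt} are \(w(a_i)=1/[1+\varepsilon\phi_2'(f_1(a_i))]\), so \(qw(a)\in\Omega_{\mathcal D}\) when \(\varepsilon\) is small. At that point, \(a\) is the only \(v\)-optimal bet in \(s(\mathcal D)\). Some member of \(M\) is also \(v\)-optimal there, since \(\Omega_0\) is dense and \(M\) is finite. Hence \(a\in M\).

The set \(C_{f_1}(a)\cap\Omega_{\mathcal D}\) is convex, has positive measure and contains \(q\), and \(s=a\) on its interior. Thus \(q\) is a limit of points of \(\Omega_0\) at which \(s=a\). Passing to the limit in \eqref{eq:ae} shows that \(a\) dominates every bet in \(M\) under \(q\).
\end{proof}

\subsection{Mechanisms That Ask for the Risk Attitude}
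When the utility function is private, restricting attention to proper rules is no longer without loss of generality. The principal could ask for the utility function as well as the belief, or use any other message space. With deterministic payments, each message determines a bet, so any such mechanism amounts to a menu.

A \emph{statistic} is a function \(\Gamma\) from \(\Delta\) to a metric space. A menu \emph{identifies} \(\Gamma\) for a set \(\mathcal U\) of utility functions if each member of \(\mathcal U\) has an optimal bet at each belief, and there is a function \(d\) on the menu with \(d(a)=\Gamma(q)\) whenever \(a\) is optimal at \(q\) for some member of \(\mathcal U\). When \(\mathcal U\) has one member, a strictly proper rule identifies the whole belief.

\begin{theorem}[Continuous statistics]
\label{thm:statistic}
Let \(v\) be strictly more risk averse than \(u\). If a menu identifies a continuous statistic \(\Gamma\) on \(\Delta\) for \(\{u,v\}\), then \(\Gamma\) is constant.
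\end{theorem}

\begin{proof}
Let \(H(q)\) be the maximum of \(q\cdot u(a)\) over the menu. A finite convex function on a simplex is upper semicontinuous \citep[Theorem~10.2]{Rockafellar1970}, so \(H\) attains its maximum on each nonempty level set of \(\Gamma\). Let \(q\) be such a maximiser, let \(a\) be \(u\)-optimal at \(q\), and let \(q'\) be the belief proportional to \(qw(a)\). By Lemma~\ref{lem:tilt}, \(\Gamma(q')=d(a)=\Gamma(q)\). Therefore
\[
H(q)\geq H(q')\geq q'\cdot u(a)
=H(q)+\frac{\Cov_q\bigl(w(a),u(a)\bigr)}{q\cdot w(a)} .
\]
Both \(w\) and \(u\) are strictly increasing, so the covariance is positive unless \(a\) is constant on the support of \(q\). Thus every value of \(\Gamma\) is taken at a belief for which some \(u\)-optimal bet is riskless.

Suppose that two such beliefs have the same support. Their riskless optimal bets must pay the same amount on that support, so each bet is optimal at both beliefs. The two beliefs then have the same value of \(\Gamma\). Hence \(\Gamma\) takes at most \(2^m-1\) values. It is continuous and \(\Delta\) is connected, so it is constant.
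\end{proof}

\begin{remark}
The theorem covers event probabilities, moments, expectiles and entropy, among others. Discontinuous statistics behave differently. On \(\Delta^\circ\), a CARA agent with \(\theta\geq0\) who faces the logarithmic rule \(s(r)=\log r\) reports \(r\) proportional to \(q^{1/(1+\theta)}\). The report reveals the ratios \(\log(q_i/q_j)/\log(q_k/q_l)\) wherever they are defined, whatever the value of \(\theta\).
\end{remark}

\section{Optimal Design under Payment Bounds}
\label{sec:optimal}
From now on, payments lie in \([0,1]\) and coefficients are nonnegative. We write \(\kappa=1-e^{-\theta}\) and \(\TV(q,p)=\max_E[q(E)-p(E)]\).

\subsection{Optimal Proper Scoring Rules}
When \(\theta\) is known, an optimal rule lets the agent solve a fractional knapsack problem whose weights are the prior probabilities \citep[Theorem~4.3]{LiuSaona2026}. Its integral counterpart is the event rule \(s_\beta\) for the family \(\{E:p(E)\leq\beta\}\), where \(\beta\in[0,1]\). There are finitely many such families.

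\begin{theorem}[Optimal structure]
\label{thm:event}
Let \(\Theta\subseteq[0,\infty)\) have at least three elements. Fix \(\theta\in\Theta\) and a distribution \(F\) of posteriors with prior \(p\). Then
\[
\max_s\mathcal I_\theta(s)=\max_{\beta\in[0,1]}\mathcal I_\theta(s_\beta),
\]
where \(s\) ranges over the rules \(\Delta\to[0,1]^m\) that are proper for every coefficient in \(\Theta\).
\end{theorem}

\begin{proof}
Each \(s_\beta\) is dominance-proper and hence feasible. Let \(I\) denote the right-hand side, and let \(s\) be any feasible rule. The replacement in Proposition~\ref{prop:boundary} preserves the distribution of the truthful payment at every belief, so we may assume that \(s\) is dominance-proper.

For \(t\in[0,1]\), put \(P_t(q)=q(s(q)>t)\) and \(\beta(t)=P_t(p)\). Let \(W_\beta(q)=\max\{q(E):p(E)\leq\beta\}\). By dominance at the prior, every event \(\{s(r)>t\}\) has prior probability at most \(\beta(t)\). Hence
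\begin{equation}
P_t(q)\leq W_{\beta(t)}(q)\quad\text{for all }q,
\qquad
P_t(p)=W_{\beta(t)}(p).
\label{eq:layers}
\end{equation}

Suppose that \(\theta>0\), and let \(\mu\) be the probability measure on \([0,1]\) with density \(\theta e^{-\theta t}/\kappa\). For \(z\in[0,1]\), we have \(e^{-\theta z}=\int(1-\kappa\mathbf1\{z>t\})\,d\mu(t)\). The function \(G\) associated with \(s\) is therefore \(G(q)=\int[1-\kappa P_t(q)]\,d\mu(t)\), while the one associated with \(s_\beta\) is \(1-\kappa W_\beta\). By \eqref{eq:layers} and the definition of \(I\),
\[
\begin{aligned}
\mathbb E[G(Q)]
&\geq\int\mathbb E\bigl[1-\kappa W_{\beta(t)}(Q)\bigr]\,d\mu(t)\\
&\geq e^{-\theta I}\int\bigl[1-\kappa W_{\beta(t)}(p)\bigr]\,d\mu(t)
=e^{-\theta I}G(p).
\end{aligned}
\]
Thus \(\mathcal I_\theta(s)\leq I\). For \(\theta=0\), \eqref{eq:layers} gives \(\mathcal I_0(s)=\int_0^1\bigl(\mathbb E[P_t(Q)]-P_t(p)\bigr)\,dt\leq I\).
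\end{proof}

The best \(\beta\) may depend on \(\theta\) and \(F\). For weak signals, however, typically no choice of \(\beta\) helps.

\begin{corollary}[Weak signals]
\label{cor:weak}
Suppose that the prior probabilities of any two distinct events differ by at least \(\delta>0\), and that \(\TV(Q,p)<\delta/2\) almost surely. If \(s:\Delta\to[0,1]^m\) is proper for three distinct nonnegative coefficients, then \(\mathcal I_\theta(s)=0\) for each of them.
\end{corollary}

\begin{proof}
The posterior almost surely ranks all events as the prior does. Under each \(s_\beta\), the agent therefore takes the same bet with and without the signal. Since \(\mathbb E[Q]=p\), this gives \(\mathcal I_\theta(s_\beta)=0\). The incentive is never negative, so the claim follows from Theorem~\ref{thm:event}.
\end{proof}

The assumption on the prior holds for some \(\delta>0\) outside a finite union of hyperplanes.

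\subsection{Screening Menus}
We now allow agents with different coefficients to choose different bets. Given a function \(V:[0,\bar\theta]\to\mathbb R\), the principal offers every bet that no uninformed agent values above the bound for their coefficient:
\begin{equation}
M_V=\bigl\{a\in[0,1]^m:\CE_t(p,a)\leq V(t)\text{ for all }t\in[0,\bar\theta]\bigr\}.
\label{eq:menu}
\end{equation}
With a single coefficient, this is the betting mechanism of \citet{LiHartlineShanWu2022} and \citet{LiuSaona2026}.

\begin{theorem}[The cost of unknown risk aversion]
\label{thm:screen}
Fix \(\bar\theta>0\).
\begin{enumerate}
\item For every \(m\) and every prior \(p\in\Delta^\circ\), there is a function \(V\), depending only on \(p\) and \(\bar\theta\), such that
\[
\mathcal I_\theta(M_V)\geq\frac{e^{-\bar\theta}}{12}\,\mathcal I_\theta^*
\]
for every \(\theta\in[0,\bar\theta]\) and every distribution of posteriors with mean \(p\).
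\item Let \(0\leq\underline\theta<\bar\theta\) and \(\rho>e/(e^{\bar\theta}-1)\). There is a distribution of posteriors on two states for which no compact menu \(M\subseteq[0,1]^2\) satisfies \(\mathcal I_\theta(M)\geq\rho\,\mathcal I_\theta^*\) for all \(\theta\in[\underline\theta,\bar\theta]\).
\end{enumerate}
\end{theorem}

Since \(\min\{1,e/(e^{\bar\theta}-1)\}\leq(1+e)e^{-\bar\theta}\), the best guarantee lies between \(e^{-\bar\theta}/12\) and \((1+e)e^{-\bar\theta}\).

Both parts rest on the rate at which the value of a bet falls as risk aversion rises. Let \(\Lambda(t)=\log(p\cdot e^{-ta})\), and define
\[
k_a(t)=-\frac{d}{dt}\CE_t(p,a)=\int_0^1x\,\Lambda''(xt)\,dx .
\]
Let \(r^{a,t}\) be the belief proportional to \(pe^{-ta}\). For \(t>0\), direct differentiation gives
\begin{equation}
t^2k_a(t)=t\Lambda'(t)-\Lambda(t)=\KL(r^{a,t}\,\|\,p),
\label{eq:KL}
\end{equation}
where \(\KL\) is relative entropy. The derivatives \(\Lambda''(t)\) and \(\Lambda'''(t)\) are the second and third central moments of \(-a\) under \(r^{a,t}\). Writing \(\osc(a)=\max_ia_i-\min_ia_i\), we obtain \(|\Lambda'''|\leq\osc(a)\Lambda''\), and hence
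\begin{equation}
|k_a'(t)|\leq\osc(a)\,k_a(t).
\label{eq:slow}
\end{equation}

For the first part, we build bets whose certainty equivalent is tangent to \(V\) at the agent's own coefficient. Tangency fixes the riskiness of the bet. We reach the required riskiness by adding a side bet, and let the agent choose which side of it to take.

\begin{proof}[Proof of Theorem~\ref{thm:screen}, part 1]
Let \(\omega=\min\{1,1/\bar\theta\}\) and \(\tau=\mathbb E[\TV(Q,p)]\).

\medskip
\noindent\emph{The benchmark.}
For \(\theta>0\), the coordinates of \(e^{-\theta a}\) lie in \([e^{-\theta},1]\). Every menu therefore satisfies \(G(p)\leq G(q)+\kappa\TV(q,p)\) and \(G(q)\geq e^{-\theta}\). By \eqref{eq:incentive},
\begin{equation}
\mathcal I_\theta^*\leq\frac1\theta\log\bigl(1+e^\theta\kappa\tau\bigr)
\leq\frac{e^\theta-1}{\theta}\,\tau
\leq\omega e^{\bar\theta}\tau
\qquad\text{for }0<\theta\leq\bar\theta .
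\label{eq:benchmark}
\end{equation}
Similarly, \(\mathcal I_0^*\leq\tau\leq\omega e^{\bar\theta}\tau\).

\medskip
\noindent\emph{The bound \(V\).}
For an event \(E\), let \(z^E_i=\mathbf1\{i\in E\}-p(E)\). Write \(\|z\|^2=\sum_ip_iz_i^2\), so that \(\|z^E\|^2=p(E)(1-p(E))\). Let \(B\) maximise this quantity, and let \(\nu\in(0,\frac14]\) be the maximum. Define
\[
\sigma=\frac\omega{12},
\qquad
k(t)=\frac32\,\sigma^2\nu\,e^{-\omega t/2},
\qquad
V(\theta)=\frac12-\int_0^\theta k(t)\,dt .
\]
Since \(\omega\leq1\) and \(\omega\bar\theta\leq1\), on \([0,\bar\theta]\) we have
\begin{equation}
\frac34\sigma^2\nu<k\leq\frac32\sigma^2\nu,
\qquad
\frac12-\frac1{384}\leq V\leq\frac12 .
\label{eq:ranges}
\end{equation}

\medskip
\noindent\emph{Tangent bets.}
Fix \(\theta\in[0,\bar\theta]\) and an event \(E\). For \(y\in[-3,3]\), put
\[
z=\sigma(z^E+yz^B),
\qquad
a_i=V(\theta)-\frac1\theta\log(1-\theta z_i),
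\]
with \(a_i=V(0)+z_i\) when \(\theta=0\). Since \(p\cdot z=0\), we have \(\CE_\theta(p,a)=V(\theta)\). Moreover, \(|z_i|\leq\osc(z)\leq4\sigma=\omega/3\), so \(|\theta z_i|\leq\frac13\). It follows that \(\osc(a)\leq\omega/2\) and \(|a_i-V(\theta)|\leq\log\frac32<0.41\). By \eqref{eq:ranges}, \(a\in[0,1]^m\).

Let \(\psi(x)=(1+x)\log(1+x)-x\). For \(|x|\leq\frac13\), we have \(\frac34\leq\psi''(x)\leq\frac32\), and so \(\frac38x^2\leq\psi(x)\leq\frac34x^2\). For \(\theta>0\), we have \(r^{a,\theta}_i=p_i(1-\theta z_i)\), and \eqref{eq:KL} gives \(\theta^2k_a(\theta)=\sum_ip_i\psi(-\theta z_i)\). For \(\theta=0\), we have \(k_a(0)=\frac12\|z\|^2\). In both cases,
\[
\tfrac38\|z\|^2\leq k_a(\theta)\leq\tfrac34\|z\|^2 .
\]
At \(y=0\), we have \(\|z\|\leq\sigma\sqrt\nu\), so \(k_a(\theta)<k(\theta)\). At \(y=\pm3\), the triangle inequality gives \(\|z\|\geq2\sigma\sqrt\nu\), so \(k_a(\theta)\geq k(\theta)\). By continuity, \(k_a(\theta)=k(\theta)\) for some positive \(y\) and also for some negative \(y\).

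Both resulting bets belong to \(M_V\). Indeed, \eqref{eq:slow} gives \(k_a'\geq-\frac\omega2k_a\), while \(k'=-\frac\omega2k\). Hence \(k_a/k\) is nondecreasing, and it equals \(1\) at \(\theta\). The function \(t\mapsto\CE_t(p,a)-V(t)\) has derivative \(k(t)-k_a(t)\), so it is maximised at \(t=\theta\), where it vanishes. In particular, an uninformed agent with coefficient \(\theta\) values \(M_V\) at exactly \(V(\theta)\).

\medskip
\noindent\emph{The incentive.}
At belief \(q\), take \(E=\{i:q_i>p_i\}\), so that \(q\cdot z^E=\TV(q,p)\). Of the two tangent bets, choose one with \(y\,q\cdot z^B\geq0\). Then \(q\cdot z\geq\sigma\TV(q,p)\). For \(\theta>0\),
\[
G(q)\leq e^{-\theta V(\theta)}(1-\theta\,q\cdot z)
\leq G(p)\bigl[1-\theta\sigma\TV(q,p)\bigr].
\]
Hence \(\mathcal I_\theta(M_V)\geq-\theta^{-1}\log(1-\theta\sigma\tau)\geq\sigma\tau\). For \(\theta=0\), the same bet has expected payment at least \(V(0)+\sigma\TV(q,p)\), so again \(\mathcal I_0(M_V)\geq\sigma\tau\). Comparing \(\sigma\tau=\omega\tau/12\) with the benchmark proves the claim.
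\end{proof}

For the second part, we show that equal riskiness is forced on every menu. For almost every coefficient, all bets that are optimal at the prior have the same relative entropy in \eqref{eq:KL}. This limits how differently they can treat a rare state.

\begin{proof}[Proof of Theorem~\ref{thm:screen}, part 2]
Choose \(\pi\in(0,\frac12)\) and \(\theta_0\in(\underline\theta,\bar\theta)\) such that
\begin{equation}
\frac{e}{1-\pi}\left(\frac1{e^\theta-1}+\pi\right)<\rho
\qquad\text{for all }\theta\in[\theta_0,\bar\theta].
\label{eq:choice}
\end{equation}
Let \(p=(\pi,1-\pi)\). Take a sequence \(\eta_n\in(0,\pi)\) tending to zero, and let the \(n\)-th signal give the posteriors \(Q_1=\pi\pm\eta_n\) with equal probability. For this signal, the optimal coefficients in \citet[Proposition~3.5]{LiuSaona2026} give
\begin{equation}
\mathcal I_\theta^*
=-\frac1\theta\log\left(1-\frac{\eta_n\kappa}{2(1-\pi)(e^{-\theta}+\pi\kappa)}\right)
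\geq\frac{\eta_n\kappa}{2\theta(1-\pi)(e^{-\theta}+\pi\kappa)} .
\label{eq:known}
\end{equation}
Suppose that, for every \(n\), a menu \(M_n\) attains the fraction \(\rho\) throughout \([\underline\theta,\bar\theta]\). Passing to a subsequence, we may assume that \(M_n\) converges in the Hausdorff metric to a compact menu \(M\).

The function \(t\mapsto\max_{a\in M}\CE_t(p,a)\) is Lipschitz, because \(0\leq k_a\leq\frac18\). Fix \(\theta\in(\theta_0,\bar\theta)\) at which it is differentiable. Its derivative there equals \(-k_a(\theta)\) for every bet \(a\) that is \(u_\theta\)-optimal in \(M\) at \(p\). By \eqref{eq:KL}, all such bets have the same value of \(\KL(r^{a,\theta}\,\|\,p)\).

Let \(a^{n,\pm}\) be \(u_\theta\)-optimal in \(M_n\) at the posterior with \(Q_1=\pi\pm\eta_n\). Along a further subsequence, these bets converge to bets \(a^\pm\) that are \(u_\theta\)-optimal in \(M\) at \(p\). Let \(x^\pm\) be the first coordinate of \(r^{a^\pm,\theta}\). The function
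\[
L(x)=x\log\frac x\pi+(1-x)\log\frac{1-x}{1-\pi}
\]
strictly decreases on \([0,\pi]\) and strictly increases on \([\pi,1]\), and \(L(x^+)=L(x^-)\). If \(x^+\neq x^-\), the two numbers lie on opposite sides of \(\pi\), so the larger one, \(x\), satisfies \(L(x)\leq L(0)\). This rearranges to
\[
x\log\frac{x(1-\pi)}{\pi}\leq-(1-x)\log(1-x)\leq x .
\]
Thus, whether or not they differ,
\begin{equation}
|x^+-x^-|\leq\frac{e\pi}{1-\pi}.
\label{eq:gap}
\end{equation}

Let \(G_n\) and \(G\) be the functions associated with \(M_n\) and \(M\), and write \(\zeta(a)=e^{-\theta a_1}-e^{-\theta a_2}\). At the posterior with \(Q_1=\pi\pm\eta_n\), the value of \(G_n\) is
\[
p\cdot e^{-\theta a^{n,\pm}}\pm\eta_n\zeta(a^{n,\pm})
\geq G_n(p)\pm\eta_n\zeta(a^{n,\pm}).
\]
Averaging gives
\[
0\leq1-\frac{\mathbb E[G_n(Q)]}{G_n(p)}
\leq\frac{\eta_n}2\,\frac{\zeta(a^{n,-})-\zeta(a^{n,+})}{G_n(p)} .
\]
In the limit, \(\zeta(a^\pm)/G(p)=(x^\pm-\pi)/[\pi(1-\pi)]\). By \eqref{eq:gap},
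\[
\limsup_{n\to\infty}\frac{\mathcal I_\theta(M_n)}{\eta_n}
\leq\frac{|x^+-x^-|}{2\theta\pi(1-\pi)}
\leq\frac{e}{2\theta(1-\pi)^2}.
\]
Together with \eqref{eq:known}, this gives
\[
\rho\leq\frac{e\,(e^{-\theta}+\pi\kappa)}{(1-\pi)\kappa}
=\frac{e}{1-\pi}\left(\frac1{e^\theta-1}+\pi\right),
\]
which contradicts \eqref{eq:choice}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
With finitely many states and deterministic payments, the richness of proper scoring rules depends on exact knowledge of the agent's risk attitude. On beliefs with full support, two ordered utilities leave at most \(m!\) bets, and three CARA coefficients leave only the dominance-proper rules. Incentives to acquire information are less fragile. When the coefficient is at most \(\bar\theta\), a screening menu keeps a fraction of order \(e^{-\bar\theta}\) of them, although the chosen bet cannot identify the agent's belief in general. We do not know whether three coefficients imply dominance on infinite state spaces with a sufficiently rich class of beliefs. The exact constant in Theorem~\ref{thm:screen} also remains open.

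\end{document}
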